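\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{argmin}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Pp}{\mathsf{P}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\HS}{\mathrm{HS}}

\begin{document}
\title{Tuning of a volatility tracking filter with the optimal remainder}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Goldentayer, Klebaner and Liptser track volatility by a Kalman type filter of order $k$ with one free parameter. They justify tuning by prediction errors through a comparison of two fixed parameter values, accurate to order $n^{-(4k+5)/(4k+6)}$. We make this comparison uniform in the parameter, with no logarithmic loss. We then show that two univariate minimizations give an estimate whose realized error exceeds that of the best filter, chosen in hindsight, by $O(1/n)$. No smoothness of the volatility is needed. The remainder $1/n$ is optimal, while no rule selecting a single parameter value can improve the original exponent. If the volatility is correlated with the price, the remainder is at most of order $(\log\log n)^2/n$.
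\end{abstract}

\noindent\textbf{Key words:} Historical volatility, Kalman filter, Global adaptation, Oracle inequality

\noindent\textbf{JEL Classification:} C13, C14

\noindent\textbf{Mathematics Subject Classification:} 60G35, 62G05, 62M20

\section{Introduction}

\subsection{}
A recursive volatility estimate depends on a gain, which determines how fast old returns are forgotten. The tracking error cannot be observed, so the gain is usually fitted to the errors made in predicting squared returns. It is natural to ask how much is lost in comparison with someone who sees the true volatility and picks the best gain afterwards.

In this paper we find the exact order of that loss for the filters of Khasminskii and Liptser \cite{KhL} and Goldentayer and Liptser \cite{GL}, which were applied to volatility by Goldentayer, Klebaner and Liptser \cite{GKL}. The simplest of these filters is exponential smoothing.

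\subsection{}
Let the price follow $dS(t)=\mu(t)S(t)dt+\sqrt{v(t)}S(t)dW_t$ and be observed at the times $t_i=i\triangle$, $\triangle=T/n$. Put
$$
X_i=\frac1\triangle\ln^2\frac{S(t_i)}{S(t_{i-1})},\qquad
v_{i-1}=\frac1\triangle\int_{t_{i-1}}^{t_i}v(t)dt,\qquad i=1,\dots,n.
$$
The filter of order $k$ with parameter $\vartheta\ge0$ is
\begin{equation}\label{filter}
\widehat v^{(j)}_i=\widehat v^{(j)}_{i-1}+\frac1n\widehat v^{(j+1)}_{i-1}
+\frac{U_{0j}\vartheta^{(j+1)/(k+1)}}{n^{(2k+2-j)/(2k+3)}}\big(X_i-\widehat v_{i-1}\big),
\quad j=0,\dots,k,
\end{equation}
where $\widehat v^{(0)}=\widehat v$, $\widehat v^{(k+1)}=0$, and the numbers $U_{0j}$ are recalled in Section \ref{matrix}. Write $X=(X_1,\dots,X_n)$ and $v=(v_0,\dots,v_{n-1})$. For an estimate $f=(\widehat v_0,\dots,\widehat v_{n-1})$, the prediction error and the tracking error are
$$
S_n(f)=\frac1n\|X-f\|^2,\qquad V_n(f)=\frac1n\|v-f\|^2 .
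$$
Set $\Gamma_n(f,g)=[S_n(f)-S_n(g)]-[V_n(f)-V_n(g)]$. Theorem 2.1 of \cite{GKL} states that, if $v(t)$ has a Lipschitz $k$-th derivative and $f,g$ correspond to two fixed values of $\vartheta$, then
\begin{equation}\label{old}
\Pp\big(|\Gamma_n(f,g)|>\varepsilon\big)\le\varepsilon^{-2}O\big(n^{-(4k+5)/(2k+3)}\big).
\end{equation}
Thus $S_n$ ranks two given filters with accuracy $n^{-(4k+5)/(4k+6)}$. The bound does not cover a parameter chosen from the data.

Theorem \ref{uniform} puts a supremum over the parameters inside the probability in \eqref{old}. Our main result, Theorem \ref{main}, gives an average $\widetilde f$ of two tuned filters for which
\begin{equation}\label{new}
\E\Big(V_n(\widetilde f)-\min_{k,\vartheta}V_n\Big)^+\le\frac Cn
\end{equation}
for every volatility function bounded away from zero and infinity. Section \ref{lower} shows that $1/n$ is optimal and that a single tuned filter cannot attain it. Section \ref{leverage} removes the independence of $v(t)$ and $W$ assumed in \cite{GKL}.

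\subsection{}
Asymptotic results on tuning exponential smoothing by prediction errors can be found in Gijbels, Pope and Wand \cite{GPW} and in Giraitis, Kapetanios and Price \cite{GKP}. For kernel estimates of a fixed smooth regression function, H\"ardle, Hall and Marron \cite{HHM} found an excess error of order $1/n$ in probability. Giraud, Roueff and Sanchez-Perez \cite{GRS} aggregate $N$ predictors with the remainder $(\log N)(\log n)^2/n$ under exponential moments. Their weights are computed sequentially, whereas here, as in \cite{GKL}, tuning uses the whole sample.

The closest results concern ordered smoothers, that is, symmetric, commuting, ordered matrices, in Gaussian noise of known constant variance. Kneip \cite{Kn} obtained the remainder $\sqrt{\rho_*/n}+1/n$, where $\rho_*$ is the least mean error. Chernousova, Golubev and Krymova \cite{CGK} reduced it to $\log(2+n\rho_*)/n$, and Bellec and Yang \cite{BY} to $1/n$. The benchmark in \cite{BY} is the smoother with the least \emph{mean} error. For the least \emph{realized} error among $N$ linear estimates, Bellec \cite{Be} obtained $(\log N)/n$.

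The bound \eqref{new} has the realized error as its benchmark and contains no logarithm. Moreover, the matrices of \eqref{filter} are triangular rather than symmetric, and the noise is non-Gaussian with unknown, varying variance. We follow \cite{BY} in using chaining and slicing. The new ingredients are Lemma \ref{arc}, which replaces the ordering, and Lemma \ref{bias}, which allows us to pass from the mean error to the realized one.

\section{Description of the filters. Quality of tuning}

\subsection{Assumptions and notation}

\begin{assumption}\label{A1}
The functions $v(t)$ and $\mu(t)$ are nonrandom and measurable, with $0<v_-\le v(t)\le v_+$ and $|2\mu(t)-v(t)|\le M$.
\end{assumption}
Coefficients that are random but independent of $W$ are covered by conditioning. Put $m=k+1$ and replace $\vartheta$ by the gain
$$
h=\vartheta^{1/m}n^{-2m/(2m+1)}.
$$

\begin{assumption}\label{A2}
The order $k$ ranges over a fixed finite set. For each $k$, the initial values $\widehat v_0^{(j)}$ are nonrandom, do not depend on $h$, and are at most $M$ in modulus. The gain ranges over $[0,\bar h]$, where $0<\bar h<2\sin(\pi/2m)$ is fixed.
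\end{assumption}
The filter is stable exactly when $0<h<2\sin(\pi/2m)$, so only a neighbourhood of the upper stability limit is excluded. Let $f_h$ be the output of \eqref{filter}, let $\K_k=\{f_h:0\le h\le\bar h\}$, and let $\K$ be the union of the $\K_k$.

Throughout, $n\ge4$. Positive constants $c,C$, and those implied by $\asymp$, depend only on $T$ and on the constants and orders in the assumptions. The norms are Euclidean for vectors, and operator or Hilbert--Schmidt for matrices. We write
$$
L(f)=nV_n(f),\qquad \tau(x)=x+x^4/n,\qquad \zeta=X-v.
$$
Expanding the squares gives
\begin{equation}\label{gamma}
n\Gamma_n(f,g)=-2\langle\zeta,f-g\rangle .
\end{equation}
Each $X_i$ is the square of a Gaussian variable with variance $v_{i-1}$ and mean $O(n^{-1/2})$. Hence $\zeta=\eta+\theta$, where $\theta$ is nonrandom with $\|\theta\|_\infty\le C/n$, and the $\eta_i$ are independent and centred, with $\E\eta_i^2\ge2v_-^2$ and $\E e^{|\eta_i|/C}\le2$.

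For random vectors $u=A\eta+b$ and $w=A'\eta+b'$ define
\begin{gather*}
d(u)^2=\E\|u\|^2\asymp\|A\|_\HS^2+\|b\|^2,\qquad
d_w(u)^2=d(u)^2+\|A^\top b'\|^2,\\
[u,w]=\langle u,w\rangle-\E\langle u,w\rangle .
\end{gather*}

\subsection{A matrix form of the filter}\label{matrix}
The $U_{0j}$ are the steady-state Kalman--Bucy gains for a $k$ times integrated Wiener process in white noise. It is classical (see \cite{KS}) that they are the coefficients of the Butterworth polynomial
$$
B(p)=1+\sum_{j=0}^kU_{0j}p^{j+1}=\prod_{l=1}^m(1+\beta_lp),\qquad
\beta_l=e^{\ii\pi(2l-1-m)/(2m)}.
$$
This agrees with the table in \cite{GKL} and may be taken as their definition. We have $\Re\beta_l\ge\sin(\pi/2m)$ and
\begin{equation}\label{butter}
|B(\ii t)|^2=1+t^{2m},\qquad t\in\mathbb R.
\end{equation}

Let $Z$ be the lower shift matrix, $J=Z(I-Z)^{-1}$ and $\one=(1,\dots,1)$. Thus $(Jy)_i=\sum_{l<i}y_l$ and $\|J\|\le n$. By \eqref{filter}, the vectors $y^{(j)}=(n^{-j}\widehat v^{(j)}_{i-1})_{i\le n}$ satisfy
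$$
y^{(j)}=n^{-j}\widehat v_0^{(j)}\one+J\big(y^{(j+1)}+U_{0j}h^{j+1}(X-f_h)\big).
$$
Eliminating them, we get $f_h=f_0+(B(hJ)-I)(X-f_h)$, where the vector $f_0=\sum_j\widehat v_0^{(j)}n^{-j}J^j\one$ has bounded entries. Therefore
$$
f_h=f_0+A_h(X-f_0),\qquad A_h=I-R_h,\qquad R_h=B(hJ)^{-1}.
$$

Write $1/B(p)=\sum_lc_l/(1+\beta_lp)$. Since $|1-h\beta_l|^2\le1-ch$,
\begin{equation}\label{impulse}
A_h=\sum_{j\ge1}a_jZ^j,\qquad a_j=h\sum_lc_l\beta_l(1-h\beta_l)^{j-1},\qquad |a_j|\le Che^{-chj}.
\end{equation}
Also $(I+h\beta_lJ)^{-1}\one=((1-h\beta_l)^{i-1})_{i\le n}$. Consequently,
\begin{equation}\label{basic}
\sum_j|a_j|\le C,\qquad\|A_h\|_\HS^2\le Cnh,\qquad\|R_h\one\|^2\le C/h.
\end{equation}

The map $s=z/(1-z)$ takes the unit disc onto the interior of the half-plane $\Pi=\{\Re s\ge-1/2\}$. It takes $e^{\ii\lambda}$ to $s_\lambda=-\frac12+\frac\ii2\cot\frac\lambda2$. If $\varphi$ is a real rational function bounded on $\Pi$, then $\varphi(J)$ is a finite section of the convolution with symbol $\varphi(s_\lambda)$. By Parseval's identity, for $y\in\mathbb R^n$,
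\begin{equation}\label{parseval}
\max\big(\|\varphi(J)y\|^2,\|\varphi(J)^\top y\|^2\big)\le\int_{-\pi}^\pi|\varphi(s_\lambda)|^2\nu_y(d\lambda).
\end{equation}
Here $\nu_y(d\lambda)=|\sum_jy_je^{\ii j\lambda}|^2d\lambda/2\pi$ has total mass $\|y\|^2$.

\subsection{Dependence on the gain}
Let $P(p,p')=(B(p)-B(p'))/(p-p')$, a polynomial of degree $m-1$. Then
\begin{equation}\label{secant}
A_h-A_{h'}=(h-h')J\psi_{h,h'}(J),\qquad
\psi_{h,h'}(s)=\frac{P(hs,h's)}{B(hs)B(h's)}.
\end{equation}
Since $B$ has no zeros in $\{\Re p\ge-\bar h/2\}$, for $s\in\Pi$ we have
\begin{equation}\label{size}
|B(hs)|\asymp(1+h|s|)^m,\qquad|\psi_{h,h'}(s)|\le\frac C{1+\max(h,h')|s|}.
\end{equation}

We also need the lower bound
\begin{equation}\label{hs}
\|A_h-A_{h'}\|^2_\HS\ge cn(h-h')^2/H,\qquad H=\max(h,h',1/n).
\end{equation}
To see it, expand $1/B(p)=\sum e_lp^l$, where $e_1=-U_{00}\neq0$ and $|e_l|\le m^l$. The coefficient of $Z^j$ in $J^l$ is $\binom{j-1}{l-1}$. So the coefficient of $Z^j$ in $A_h-A_{h'}$ has modulus at least
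$$
|h-h'|\Big(U_{00}-\sum_{l\ge2}lm^l\big(H(j-1)\big)^{l-1}\Big)\ge\tfrac12U_{00}|h-h'|
$$
whenever $H(j-1)\le c$, with a small $c\le1/4$. There are at least $c/H$ such $j$, and each of these diagonals has at least $n/2$ entries. This proves \eqref{hs}.

\begin{lemma}\label{arc}
The interval $[0,\bar h]$ is a finite union of intervals not depending on $n$, the first being $[0,h_0]$ with $h_0>0$, with the following properties.

\noindent{\rm(a)} If $h'\le h$ lie in one interval, then $|P(hs,h's)|\asymp(1+h|s|)^{m-1}$ on $\Pi$.

\noindent{\rm(b)} If $h_1<\dots<h_N$ lie in one interval, then for every $y\in\mathbb R^n$
$$
\sum_{j<N}\|(A_{h_{j+1}}-A_{h_j})y\|^2\le C\|(A_{h_N}-A_{h_1})y\|^2,
$$
and the same holds for the transposed matrices.

Consequently, for every $w$ and $0<\varepsilon\le1$, any subset of $\K$ of $d_w$-diameter at most $r$ contains an $\varepsilon r$-net for $d_w$ with at most $C\varepsilon^{-2}$ points.
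\end{lemma}

\begin{proof}
The function $pB'(p)/B(p)$ is analytic and bounded for $\Re p\ge0$. By \eqref{butter}, its real part at $p=\ii t$ is $mt^{2m}/(1+t^{2m})$. By the Poisson formula, its real part is positive for all $p\ne0$ with $\Re p\ge0$. For such $p$, therefore, $B'(p)\ne0$ and $|B(\rho p)|$ is strictly increasing in $\rho\ge0$. As $P(0,0)=U_{00}$, it follows that
$$
P(p,\rho p)\ne0\qquad\text{for }\Re p\ge0,\ 0\le\rho\le1.
$$
By the Gauss--Lucas theorem, also $P(p,p)=B'(p)\ne0$ for $\Re p\ge-\bar h/2$.

As a polynomial in $p$, $P(p,\rho p)$ has leading coefficient $1+\rho+\dots+\rho^{m-1}\ge1$. By compactness there are $h_0\in(0,\bar h]$ and $\rho_0<1$ such that $|P(p,\rho p)|\asymp(1+|p|)^{m-1}$ on both of the sets
$$
\{\Re p\ge-h_0/2,\ 0\le\rho\le1\},\qquad\{\Re p\ge-\bar h/2,\ \rho_0\le\rho\le1\}.
$$
Dividing $[h_0,\bar h]$ into intervals whose endpoints have ratio at least $\rho_0$, we obtain (a).

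By (a) and \eqref{size}, for $h'<h$ in one interval and $s\in\Pi$,
$$
|(h-h')s\psi_{h,h'}(s)|\asymp\frac{(h-h')|s|}{(1+h'|s|)^m(1+h|s|)}
\asymp\frac1{(1+h'|s|)^m}-\frac1{(1+h|s|)^m}.
$$
The last expression is additive over adjacent intervals. Hence the rational functions
$$
\varphi_j=\frac{(h_{j+1}-h_j)\psi_{h_{j+1},h_j}}{(h_N-h_1)\psi_{h_N,h_1}}
$$
satisfy $\sum_j|\varphi_j|\le C$ on $\Pi$. Since $A_{h_{j+1}}-A_{h_j}=\varphi_j(J)(A_{h_N}-A_{h_1})$ and these matrices commute, \eqref{parseval} gives (b).

Finally, apply (b) to $y=X-f_0$ and take expectations. Add the transposed inequality for $y=\E w$. This gives
$$
\sum_jd_w(f_{h_{j+1}}-f_{h_j})^2\le Cd_w(f_{h_N}-f_{h_1})^2.
$$
So an $\varepsilon r$-separated set of diameter at most $r$ has at most $1+C\varepsilon^{-2}$ points for each interval and each order. A maximal separated set is the required net.
\end{proof}

Fluctuations of the realized error are governed by $d_w$ with $w=f_h-v$. For nonsymmetric matrices there is no general comparison between $d_w$ and $d$. We obtain one at the gain with the least mean error, because its bias has little energy at low frequencies.

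\begin{lemma}\label{bias}
Let $h_*$ minimize $\E L(f_h)$ over $[0,\bar h]$, and let $w=f_{h_*}-v$. Then $d_w(f_h-f_{h_*})\le Cd(f_h-f_{h_*})$ for all $h\in[0,\bar h]$.
\end{lemma}

\begin{proof}
Put $y_h=R_h(\E X-f_0)$ and $y=y_{h_*}$. Then $f_h-v=A_h\eta+\theta-y_h$ and $\|y_h\|_\infty\le C$. Hence $\E L(f_h)=\|y_h\|^2+\E\|A_h\eta\|^2+O(1)$. By \eqref{basic} and the choice of $h_*$,
\begin{equation}\label{opt}
\|y\|^2-\|y_h\|^2\le C(nh+1),\qquad 0\le h\le\bar h.
\end{equation}
We first show that
\begin{equation}\label{spectral}
\nu_y([-H,H])\le CnH\qquad\text{for all }H\ge\max(h_*,1/n).
\end{equation}
If $2H>\bar h$, this follows from $\|y\|^2\le Cn$. Otherwise $H<1$, and $y_{2H}=\varphi(J)y$ with $\varphi(s)=B(h_*s)/B(2Hs)$. The function $\log|B|$ is Lipschitz on $\{\Re p\ge-\bar h/2\}$. So \eqref{butter} gives, with $\omega=\frac12\cot\frac\lambda2$,
$$
|\varphi(s_\lambda)|^2\le(1+CH)\frac{1+(H\omega)^{2m}}{1+(2H\omega)^{2m}}.
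$$
The fraction never exceeds $1$. For $|\lambda|\le H$ we have $H|\omega|\ge1/2$, and the fraction is at most $5/8$. By \eqref{parseval},
$$
\|y\|^2-\|y_{2H}\|^2\ge\tfrac38\nu_y([-H,H])-CH\|y\|^2 .
$$
Together with \eqref{opt}, this proves \eqref{spectral}.

Now let $H=\max(h,h_*,1/n)$ and $D=A_h-A_{h_*}$. By \eqref{secant},
$$
D=(h-h_*)J(I+HJ)^{-1}\Phi,\qquad\Phi=(I+HJ)\psi_{h,h_*}(J).
$$
From \eqref{parseval}, \eqref{size} and $\|J\|\le n$ we get $\|\Phi\|\le C$. The symbol of $J(I+HJ)^{-1}$ has squared modulus $|1-(1-H)e^{\ii\lambda}|^{-2}\le C/(H^2+\lambda^2)$. Using \eqref{spectral} at the points $2^jH$, and then \eqref{hs}, we find
$$
\|D^\top y\|^2\le C(h-h_*)^2\int\frac{\nu_y(d\lambda)}{H^2+\lambda^2}
\le C(h-h_*)^2\sum_{j\ge0}\frac{n2^jH}{4^jH^2}\le C\|D\|^2_\HS .
$$
It remains to note that $\E w=\theta-y$ and $\|D^\top\theta\|\le C\|D\|_\HS$.
\end{proof}

\subsection{Global adaptation in one step}
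Let $\widehat f\in\argmin_{f\in\K}S_n(f)$. For a single order this is the rule of \cite{GKL}. All minima below exist by compactness, and minimizers are chosen measurably.

We use two consequences of Lemma \ref{chain} in Appendix \ref{app}. Fix a filter $g\in\K$. For $u=A\eta+b\in\K-g$ the matrix $A$ has zero diagonal, so $|\E\langle\zeta,u\rangle|=|\langle\theta,b\rangle|\le Cd(u)$. Also $d_\zeta\asymp d$. Hence, for $r,\varepsilon>0$ and $x\ge1$, with probability at least $1-Ce^{-x}$, every $u\in\K-g$ satisfies
\begin{gather}
|\langle\zeta,u\rangle|\le C\big(r\sqrt{\tau(x)}+x\big)\quad\text{if }d(u)\le r,\label{ball}\\
d(u)^2\le2\|u\|^2+C\tau(x),\qquad
|\langle\zeta,u\rangle|\le\varepsilon\|u\|^2+C_\varepsilon\tau(x).\label{offset}
\end{gather}

\begin{theorem}\label{uniform}
Let Assumptions \ref{A1} and \ref{A2} hold. Put $\K(\rho)=\{f\in\K:\E V_n(f)\le\rho\}$ and $\rho_*=\min_\K\E V_n$. For all $\rho\ge\rho_*$ and $x\ge1$, with probability at least $1-Ce^{-x}$,
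\begin{align}
\sup_{f,g\in\K(\rho)}|\Gamma_n(f,g)|&\le C\Big(\sqrt{\frac{\rho\,\tau(x)}n}+\frac xn\Big),\label{u1}\\
V_n(\widehat f)-\min_\K V_n&\le C\Big(\sqrt{\frac{\rho_*\tau(x)}n}+\frac{\tau(x)}n\Big).\label{u2}
\end{align}
\end{theorem}

\begin{proof}
Let $f_*$ minimize $\E V_n$ over $\K$, and use \eqref{ball} and \eqref{offset} on $\K-f_*$. For $f\in\K(\rho)$ we have $d(f-f_*)\le2\sqrt{n\rho}$. So \eqref{u1} follows from \eqref{gamma} and \eqref{ball}.

Write $\tau=\tau(x)$. Let $f_\circ$ minimize $V_n$, and put $\widehat u=\widehat f-f_*$ and $u_\circ=f_\circ-f_*$. Then $\|u_\circ\|^2\le4L(f_*)$. By \eqref{gamma} and \eqref{offset},
$$
L(\widehat f)\le L(f_*)+\tfrac14\|\widehat u\|^2+C\tau.
$$
Since $\|\widehat u\|^2\le2L(\widehat f)+2L(f_*)$, it follows that $\|\widehat u\|^2\le8L(f_*)+C\tau$. Lemma \ref{chain} with $g=v$ gives $L(f_*)\le2n\rho_*+C\tau$ with probability at least $1-Ce^{-x}$. By \eqref{offset}, both $\widehat u$ and $u_\circ$ then lie in the $d$-ball of the nonrandom radius $r=C\sqrt{n\rho_*+\tau}$. As $L(\widehat f)-L(f_\circ)\le2\langle\zeta,\widehat u-u_\circ\rangle$, \eqref{ball} gives \eqref{u2}.
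\end{proof}

\begin{remark}
Integration in $x$ shows that the supremum in \eqref{u1} has second moment at most $C(\rho/n+n^{-2})$. The rate in \eqref{old} rests on the bound $\E V_n=O(n^{-(2k+2)/(2k+3)})$, which presupposes initial values accurate enough for the boundary layer to be negligible. With $\rho$ of this order, Chebyshev's inequality gives \eqref{old} with the supremum over $\K(\rho)$ inside the probability.
\end{remark}

\subsection{Global adaptation in two steps}
Having found $\widehat f$, we look for a second filter that predicts almost as well but differs from the first, and we average the two:
\begin{equation}\label{rule}
\widehat g\in\argmin_{g\in\K}\Big\{S_n(g)-\frac1{4n}\|g-\widehat f\|^2\Big\},\qquad
\widetilde f=\frac{\widehat f+\widehat g}2 .
\end{equation}
For each order this is one more univariate minimization. It requires no knowledge of $v_\pm$ or of the noise variance. The rule is a variant of Audibert's star algorithm \cite{Au} and of the greedy $Q$-aggregation of Dai, Rigollet and Zhang \cite{DRZ}. Midpoints are also used in \cite{KRV}.

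\begin{theorem}\label{main}
Under Assumptions \ref{A1} and \ref{A2}, for all $x\ge1$,
$$
\Pp\Big(V_n(\widetilde f)>\min_{f\in\K}V_n(f)+\frac{C(x+x^4/n)}n\Big)\le Ce^{-x}.
$$
In particular, $\E\big(V_n(\widetilde f)-\min_\K V_n\big)^+\le C/n$.
\end{theorem}

\begin{proof}
By the parallelogram identity,
$$
nS_n(\widetilde f)=\tfrac n2S_n(\widehat f)+\tfrac n2S_n(\widehat g)-\tfrac14\|\widehat f-\widehat g\|^2.
$$
By the definitions of $\widehat f$ and $\widehat g$, for every $f\in\K$ this is at most
$$
nS_n(f)-\tfrac18\big(\|\widehat f-f\|^2+\|\widehat f-\widehat g\|^2\big).
$$
Using \eqref{gamma} and $\|\widehat g-f\|^2\le2\|\widehat f-f\|^2+2\|\widehat f-\widehat g\|^2$, we obtain
\begin{equation}\label{det}
L(\widetilde f)-L(f)\le\langle\zeta,\widehat f+\widehat g-2f\rangle
-\tfrac1{24}\big(\|\widehat f-f\|^2+\|\widehat g-f\|^2\big).
\end{equation}

Fix $k$, and let $f_*$ minimize $\E L$ over $\K_k$. For $f\in\K_k$ put
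$$
u=f-f_*,\qquad u_1=\widehat f-f_*,\qquad u_2=\widehat g-f_*.
$$
Average \eqref{det} written for $f$ and for $f_*$, and use $\|u\|^2\le2\|u_1\|^2+2\|u_1-u\|^2$. This gives
\begin{equation}\label{three}
\begin{aligned}
L(\widetilde f)-L(f)\le{}&\tfrac12\big(L(f_*)-L(f)\big)+\langle\zeta,u_1+u_2-u\rangle\\
&-\tfrac1{144}\big(\|u_1\|^2+\|u_2\|^2+\|u\|^2\big).
\end{aligned}
\end{equation}

With $w=f_*-v$, we have $L(f_*)-L(f)=-\|u\|^2-2\langle u,w\rangle$. For each fixed $f\in\K_k$ the mean of this difference is nonpositive. So the difference is at most $|[u,u]|+2|[u,w]|$. By Lemma \ref{bias}, $d_w(u)\le Cd(u)$. Hence Lemma \ref{chain} and \eqref{offset} show that, with probability at least $1-Ce^{-x}$,
$$
L(f_*)-L(f)\le\varepsilon\|u\|^2+C_\varepsilon\tau(x)\qquad\text{for all }f\in\K_k.
$$
Insert this in \eqref{three}, and apply \eqref{offset} to $u_1$, $u_2$ and $u$. For $\varepsilon=1/288$ the quadratic terms are absorbed by the last term of \eqref{three}. Thus $L(\widetilde f)-L(f)\le C\tau(x)$ for all $f\in\K_k$ simultaneously. A union bound over $k$ gives the first assertion, and integration in $x$ gives the second.
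\end{proof}

\section{Limits of tuning accuracy}\label{lower}
In this section the filters start from $\widehat v_0=\bar v$, a fixed point of $(v_-,v_+)$, and $\widehat v_0^{(j)}=0$ for $j\ge1$. Thus $f_0=\bar v\one$. Constants may depend on $\bar v$. We take $\mu(t)=v(t)/2$. Then $\theta=0$, and the law $\Pp_v$ of the log-returns is a product of centred Gaussian laws.

If $\|v-v'\|_\infty\le v_-/2$, a direct integration gives
$$
\E_v\Big(\frac{d\Pp_{v'}}{d\Pp_v}\Big)^2=\prod_i\big(1-(v_i'/v_i-1)^2\big)^{-1/2}\le e^{C\|v-v'\|^2}.
$$
By the Cauchy--Schwarz inequality, every event $G$ determined by the observations then satisfies
\begin{equation}\label{change}
\Pp_v(G)\ge e^{-C\|v-v'\|^2}\Pp_{v'}(G)^2 .
\end{equation}

\subsection{Arbitrary estimators}

\begin{theorem}\label{low1}
For all large $n$ and every estimator $\check f$ based on the observed prices, there is a constant volatility in $[v_-,v_+]$ for which
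$\E\big(V_n(\check f)-\min_\K V_n\big)\ge c/n$.
\end{theorem}

\begin{proof}
Let $v=\bar v\one$ and $v'=(\bar v+\alpha/\sqrt n)\one$, so that $\|v-v'\|=\alpha$. Under $v$ we have $\min L=0$. Under $v'$, \eqref{basic} with $h=\alpha/n$ gives $\E\min L\le C\alpha$. Fix $\alpha$ so large that $\alpha^2/8-C\alpha\ge1$, and let $G=\{\|\check f-v\|\ge\alpha/2\}$.

If $\Pp_{v'}(G)\le1/2$, then $\E_{v'}\|\check f-v'\|^2\ge\alpha^2/8$, and the assertion holds for $v'$. Otherwise $\Pp_v(G)\ge c$ by \eqref{change}, and it holds for $v$.
\end{proof}

\begin{remark}
A finite number of parameters does not by itself give the remainder $1/n$. Consider the GARCH type recursion $\widehat v_i=K+2\widehat v_{i-1}\cos\lambda-\widehat v_{i-2}$ with $\widehat v_0=\widehat v_{-1}=\bar v$. For a suitable $K$ it reproduces without error the sequence
$$
v_i=\bar v+\delta-\delta\cos\big(\lambda(i+\tfrac12)\big)/\cos(\lambda/2).
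$$
For $\lambda=\pi j/n$, $1\le j\le n/2$, the cosine vectors are orthogonal. So these sequences have squared distances at least $n\delta^2$ and Kullback--Leibler divergences at most $Cn\delta^2$. By Fano's lemma with $\delta^2=c(\log n)/n$, competing with all second order recursions costs at least $c(\log n)/n$.
\end{remark}

\subsection{Rules selecting one gain}
It is known that selection can be inferior to averaging for specially constructed families of estimates; see \cite{JRT}. The next theorem shows that this happens within \eqref{filter}, for smooth volatility, exactly at the accuracy given by \eqref{old}.

\begin{theorem}\label{low2}
Fix $k$ and $\Lambda>0$. There is $c>0$ with the following property. For all large $n$ and every rule $\check f$ choosing an element of $\K_k$ from the observed prices, there is a volatility $v(t)\in[v_-,v_+]$ with $|v^{(k+1)}(t)|\le\Lambda$ such that
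$$
\Pp\Big(V_n(\check f)-\min_{\K_k}V_n\ge cn^{-(4k+5)/(4k+6)}\Big)\ge c .
$$
\end{theorem}

\begin{proof}
Let $\lambda=\gamma n^{-2m/(2m+1)}$ and $N=n\lambda$, so that $\sqrt N/n=\sqrt\gamma\,n^{-(4k+5)/(4k+6)}$. Consider the volatility $\bar v+\alpha\sqrt\lambda\sin(\lambda t/\triangle)$. Its $m$-th derivative is bounded by $\alpha\gamma^{m+1/2}T^{-m}$. Below, $\alpha$ stays near a number $\alpha_*$ that does not depend on $\gamma$. So this volatility is admissible for a small fixed $\gamma$ and large $n$. The corresponding vector is
$$
v=\bar v\one+\alpha\phi,\qquad
\phi_i=\sqrt\lambda\,\frac{\sin(\lambda/2)}{\lambda/2}\sin\big(\lambda(i-\tfrac12)\big),\qquad\|\phi\|^2\le N,
$$
and $f_h-v=A_h\eta-\alpha R_h\phi$. We parametrize the gain as $h=q\lambda$.

\emph{The limiting error.} Let $\chi=(e^{\ii\lambda(i-1)})_{i\le n}$ and $s=1/(e^{\ii\lambda}-1)\in\Pi$. Since $J\chi=s(\chi-\one)$,
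$$
(I+h\beta_lJ)^{-1}\chi=\frac{\chi+h\beta_ls\,(I+h\beta_lJ)^{-1}\one}{1+h\beta_ls}.
$$
Partial fractions give $\|R_h\chi-\chi/B(hs)\|^2\le Cq/\lambda$, and $hs\to-\ii q$. Now $\phi$ is the imaginary part of a multiple of $\chi$ whose coefficient has modulus $\sqrt\lambda(1+o(1))$. Hence, uniformly for bounded $q$,
\begin{equation}\label{limits}
\frac{\|R_h\phi\|^2}N\to\frac1{2(1+q^{2m})},\qquad
\frac{\langle R_h\phi,\phi\rangle}N\to\frac12\Re\frac1{B(\ii q)}.
\end{equation}
By \eqref{impulse}, $\|A_h\|^2_\HS=n\sum_{j\ge1}a_j^2+O(1)$. Summing geometric series shows that $h^{-1}\sum a_j^2$ has a limit as $h\to0$, and this limit is positive by \eqref{hs}. Also $\E\eta_i^2\to2\bar v^2$ uniformly in $i$. So there is $\kappa>0$ such that, uniformly for bounded $\alpha$ and $q$,
$$
\frac{\E L(f_{q\lambda})}N\to r_\alpha(q)=\frac{\alpha^2}{2(1+q^{2m})}+\kappa q .
$$
Moreover, \eqref{hs} gives $\E L(f_{q\lambda})\ge cNq$ for all admissible $q\ge1$.

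Apply Lemma \ref{chain} with $g=v$. It shows that $L(f_{q\lambda})/N\to r_\alpha(q)$ in probability, uniformly for bounded $q$. It also shows that, with probability tending to one, $L(f_{q\lambda})\ge cNq$ for all $q\ge1$. With $w=\phi$ it gives, uniformly for bounded $q$,
\begin{equation}\label{inner}
\langle f_{q\lambda}-v,\phi\rangle=-\alpha\langle R_{q\lambda}\phi,\phi\rangle+O_\Pp(\sqrt N).
\end{equation}

\emph{Two competing minima.} We have
$$
r_\alpha(q)-r_\alpha(0)=q\Big(\kappa-\frac{\alpha^2}2\,\frac{q^{2m-1}}{1+q^{2m}}\Big),
$$
and the last fraction has a unique maximum, at some $q_1>0$. So for one value $\alpha_*>0$ the function $r_{\alpha_*}$ has exactly two global minimizers, $0$ and $q_1$. Let $\ell_0$ and $\ell_1$ be the minima of $\|f_{q\lambda}-v\|$ over $q\le q_1/2$ and over $q\ge q_1/2$. Let them be attained at $f^0$ and $f^1$.

Both minima are $C$-Lipschitz functions of the independent $\chi^2_1$ variables $X_i/v_{i-1}$. The tail function of the $\chi_1^2$ law is at most twice its density. Integration by parts therefore gives the Poincar\'e inequality $\operatorname{Var}F\le16\,\E(F')^2$ for this law. By tensorization, $\operatorname{Var}(\ell_0-\ell_1)\le C$.

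The limit in probability of $(\ell_0-\ell_1)/\sqrt N$ is negative for $\alpha<\alpha_*$, and positive for $\alpha$ slightly above $\alpha_*$. As the variance is bounded, $\E(\ell_0-\ell_1)$ has the same signs for large $n$. By continuity, this mean vanishes at some $\alpha_n\to\alpha_*$. Take $\alpha=\alpha_n$. Then there is $C_1$ such that, for large $n$,
\begin{equation}\label{tie}
\Pp\big(|\ell_0^2-\ell_1^2|\le C_1\sqrt N\big)\ge0.9 .
\end{equation}
The values of $q$ at $f^0$ and $f^1$ tend in probability to $0$ and $q_1$.

\emph{Perturbation.} Let $v^\pm=v\pm K\phi/\sqrt N$ and $L^\pm(f)=\|f-v^\pm\|^2$. Then $\|v^\pm-v\|\le K$ and
$$
L^\pm(f)-L^\pm(g)=L(f)-L(g)\pm\frac{2K}{\sqrt N}\langle g-f,\phi\rangle .
$$
Since $|B(\ii q_1)|>1$, \eqref{limits} and \eqref{inner} give $\varepsilon\in(0,q_1/2)$ and $c_1>0$ such that, with probability tending to one,
$$
\langle f_{q'\lambda}-f_{q\lambda},\phi\rangle\ge c_1N\qquad\text{whenever }q\le\varepsilon,\ |q'-q_1|\le\varepsilon.
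$$
Fix $K$ with $2Kc_1\ge C_1+1$, and let $\check q$ be the value chosen by the rule. On the event in \eqref{tie}, outside a set of vanishing probability, one of three cases occurs.
\begin{itemize}
\item If $\check q\le\varepsilon$, then $L^+(\check f)-L^+(f^1)\ge\sqrt N$.
\item If $|\check q-q_1|\le\varepsilon$, then $L^-(\check f)-L^-(f^0)\ge\sqrt N$.
\item Otherwise $\|\check f-v\|\ge\|f^0-v\|+c\sqrt N$, so $L^+(\check f)-L^+(f^0)\ge\sqrt N$ for large $n$.
\end{itemize}
Hence one of the events $G^\pm=\{L^\pm(\check f)-\min_{\K_k}L^\pm\ge\sqrt N\}$ has $\Pp_v$-probability at least $0.4$. For that sign, \eqref{change} gives $\Pp_{v^\pm}(G^\pm)\ge0.16\,e^{-CK^2}$.
\end{proof}

\section{Volatility correlated with the price}\label{leverage}
Lemma \ref{arc} is a deterministic statement. This lets us drop independence, and the lower bound on the volatility, at the cost of iterated logarithms.

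\begin{theorem}\label{lev}
Let $v(t)$ and $\mu(t)$ be progressively measurable for a filtration in which $W$ is a Brownian motion, with $0\le v(t)\le v_+$ and $|2\mu(t)-v(t)|\le M$. Let Assumption \ref{A2} hold with a single order $k$ and with $\bar h\le h_0$. For $x\ge1$ put $y=x+\log\log n$. Then, with probability at least $1-Ce^{-x}$,
$$
|\Gamma_n(f,g)|\le\frac{Cy}n\big(1+\|f-g\|\big)\quad\text{for all }f,g\in\K,
$$
and
$$
V_n(\widetilde f)\le\min_\K V_n+\frac{Cy^2}n .
$$
\end{theorem}

\begin{proof}
Write $X_i=(\xi_i+b_i)^2$, where $\xi_i=\triangle^{-1/2}\int_{t_{i-1}}^{t_i}\sqrt{v(t)}\,dW_t$ and $|b_i|\le Cn^{-1/2}$. Let $\E_{i-1}$ be the conditional expectation at time $t_{i-1}$. The variable $\xi_i$ is conditionally sub-Gaussian, and $\E_{i-1}(\xi_i^2-v_{i-1})=0$. Thus $\zeta_i$ is conditionally subexponential with $|\E_{i-1}\zeta_i|\le Cn^{-1/2}$. It follows that $\E_{i-1}e^{s\zeta_i}\le e^{Cs^2+C/n}$ for $|s|\le c$.

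Let $u$ be a predictable vector, and replace $u_i$ by zero as soon as $u_1^2+\dots+u_i^2>r^2$. The resulting vector $u'$ is predictable, so $\E e^{\pm c\langle\zeta,u'\rangle/r}\le C$. Therefore
\begin{equation}\label{mart}
\Pp\big(|\langle\zeta,u\rangle|>Crz,\ \|u\|\le r\big)\le Ce^{-z},\qquad r>0,\ z\ge1.
\end{equation}

By \eqref{secant}, $f_h-f_{h'}=(h-h')F$, where $F=J\psi_{h,h'}(J)(X-f_0)$ is predictable. Lemma \ref{arc}(a) and \eqref{size} give
$$
|\partial_h\psi_{h,h'}(s)/\psi_{h,h'}(s)|\le C|s|/(1+h|s|),\qquad s\in\Pi.
$$
By \eqref{parseval} and $\|J\|\le n$, we get $\|\partial_hF\|\le C\min(n,1/h)\|F\|$, and similarly for $h'$. Regard $F$ as a function of $p=(\log(1+nh),\log(1+nh'))$. Its partial derivatives then have norms at most $C\|F\|$.

Divide the range of $p$ into $O(\log^2n)$ squares $Q$ of side at most one, and let $F_Q$ be the value of $F$ at a corner of $Q$. By Gronwall's inequality, on every sample path,
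$$
\|F(p)\|\asymp\|F_Q\|,\qquad\|F(p)-F(p')\|\le C|p-p'|\,\|F_Q\|,\qquad p,p'\in Q.
$$
Apply \eqref{mart} to $F_Q$. Apply it also to the $O(4^j)$ increments of $F$ between neighbouring points of the $j$-th dyadic grid in $Q$, with $Cr2^{-j}$ and $z+2j$ in place of $r$ and $z$. Summing over $j$, we find that outside a set of probability $Ce^{-z}$,
$$
\|F_Q\|\le r\quad\text{implies}\quad\sup_{p\in Q}|\langle\zeta,F(p)\rangle|\le Crz .
$$

We have $\|F\|\le Cn\|X-f_0\|$. By Markov's inequality, this is at most $Cn^2e^x$ with probability at least $1-e^{-x}$. So it suffices to use the radii $r=2^l$ with $0\le l\le C(x+\log n)$. Take $z=Cy$ and a union bound over the squares and radii. With probability at least $1-Ce^{-x}$ we obtain $|\langle\zeta,F\rangle|\le Cy(1+\|F\|)$ for all $h,h'$.

Multiplying by $|h-h'|\le2$ and using \eqref{gamma} gives the first assertion. The second follows from the first and the deterministic inequality \eqref{det}.
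\end{proof}

\section{Conclusions}
Prediction errors rank the filters \eqref{filter} simultaneously with the accuracy found in \cite{GKL} for a fixed pair. No rule selecting a single gain can improve on that accuracy. A second univariate minimization reduces the excess tracking error to the optimal order $1/n$, whatever the smoothness of the volatility. For volatility correlated with the price we have not determined whether the factor $(\log\log n)^2$ can be reduced.

\appendix
\section{Auxiliary Lemmas}\label{app}
Assumptions \ref{A1} and \ref{A2} are in force. Call $u=A\eta+b$ \emph{regular} if $A=a(Z)$, where $a(z)=\sum_{j\ge0}a_jz^j$ is a real rational function of bounded degree without poles in $|z|<1$, and
$$
\sum_{j<n}|a_j|+\|b\|_\infty\le C.
$$
Then $A$ and $A^\top$ are bounded on $\ell^1$, $\ell^2$ and $\ell^\infty$. By \eqref{impulse} and \eqref{basic}, all $f_h$ are regular. So are $\zeta$, nonrandom vectors with bounded entries, and sums and differences of boundedly many regular vectors.

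We use Proposition 1.5 of G\"otze, Sambale and Sinulis \cite{GSS}, in the numbering of the preprint. It states the following for independent centred $\eta_i$ with $\E e^{|\eta_i|/C}\le2$. For every symmetric matrix $Q$ with rows $Q_i$ and every $x>0$, with probability at least $1-2e^{-x}$,
\begin{multline}\label{HW}
|\langle\eta,Q\eta\rangle-\E\langle\eta,Q\eta\rangle|\\
\le C\Big(\sqrt x\,\|Q\|_\HS+x\|Q\|+x^{3/2}\max_i\|Q_i\|+x^2\max_{i,j}|Q_{ij}|\Big).
\end{multline}

\begin{lemma}\label{bilinear}
Let $u$ and $w$ be regular, $\sigma=d_w(u)$ and $x\ge1$. With probability at least $1-4e^{-x}$,
$$
|[u,w]|\le C\big(\sigma\sqrt{\tau(x)}+x\min(1,\sigma)\big)\le C'\sigma x^2 .
$$
\end{lemma}

\begin{proof}
Let $u=A\eta+b$ with $A=a(Z)$, and $w=A'\eta+b'$. We first show that
\begin{equation}\label{front}
\sum_{j<n}a_j^2\le C\|A\|^2_\HS/n .
\end{equation}
Write $a$ as a polynomial of degree at most $q$ divided by $\prod_{l=1}^q(1-\gamma_lz)$, where $|\gamma_l|\le1$ and $q$ is bounded. We may assume $\ell=\lfloor n/(q+2)\rfloor\ge1$, since otherwise $n$ is bounded. The function $a(z)\prod_l(1-\gamma_l^\ell z^\ell)$ is a polynomial of degree at most $q\ell<n-\ell$. Hence
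$$
|a_j|\le2^q\max_{1\le t\le q}|a_{j-t\ell}|\qquad\text{for }n-\ell\le j<n.
$$
So $\sum_{j<n}a_j^2\le C\sum_{j<n-\ell}a_j^2\le C\|A\|_\HS^2/\ell$, which is \eqref{front}.

Now $[u,w]$ is the sum of a centred quadratic form and the linear form $\langle\eta,A^\top b'+A'^\top b\rangle$. The matrix $Q$ of the quadratic form is the symmetric part of $A^\top A'$. It satisfies $\|Q\|_\HS\le C\sigma$ and $\|Q\|\le C\min(1,\sigma)$.

By \eqref{front}, all rows and columns of $A$ have norm at most $C\sigma/\sqrt n$. Since $A'$ is bounded on $\ell^1$ and $\ell^2$, the same holds for $A^\top A'$, and hence for $Q$. So \eqref{HW} gives the required bound for the quadratic form.

The coefficient vector of the linear form has Euclidean norm at most $C\sigma$ and entries at most $C\min(1,\sigma)$ in modulus. Bernstein's inequality completes the proof.
\end{proof}

\begin{lemma}\label{chain}
Let $g$ and $w$ be regular, $r\ge0$, $\varepsilon>0$ and $x\ge1$. With probability at least $1-Ce^{-x}$, every $u\in\K-g$ satisfies
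\begin{gather}
|[u,w]|\le C\big(r\sqrt{\tau(x)}+x\big)\quad\text{if }d_w(u)\le r,\label{c1}\\
|[u,w]|\le\varepsilon d_w(u)^2+C_\varepsilon\tau(x),\qquad
|[u,u]|\le\varepsilon d(u)^2+C_\varepsilon\tau(x).\label{c2}
\end{gather}
\end{lemma}

\begin{proof}
By Lemma \ref{arc}, for each $j\ge0$ the set $\{u\in\K-g:d_w(u)\le r\}$ contains a net of mesh $r2^{-j}x^{-3}$ with at most $C4^jx^6$ points. Let $u_j$ be a point of this net nearest to $u$. By continuity in $(A,b)$,
$$
[u,w]=[u_0,w]+\sum_{j\ge1}[u_j-u_{j-1},w].
$$
Apply Lemma \ref{bilinear} to all possible terms of level $j$, with $C(x+j)$ in place of $x$. The exceptional probabilities add up to at most $Ce^{-x}$. The first term is at most $C(r\sqrt{\tau(x)}+x)$ in modulus. The other terms contribute at most $Crx^{-3}\sum_j2^{-j}(x+j)^2\le Cr/x$. This proves \eqref{c1}.

For $[u,u]$ we use nets for $d=d_0$ and the identity
$$
[u_j,u_j]-[u_{j-1},u_{j-1}]=[u_j-u_{j-1},u_j+u_{j-1}].
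$$
Here $d_{u_0}(u_0)\le Cr$. Since $\|\E(u_j+u_{j-1})\|\le2r$, we also have
$$
d_{u_j+u_{j-1}}(u_j-u_{j-1})\le C(1+r)\,d(u_j-u_{j-1}).
$$
The same argument then gives, with probability at least $1-Ce^{-x}$,
\begin{equation}\label{c3}
\sup_{d(u)\le r}|[u,u]|\le C\big(r\sqrt{\tau(x)}+x+r^2/x\big).
\end{equation}

Finally, let $\delta\in(0,1)$. Apply \eqref{c1} and \eqref{c3} with $r_l=2^l$ and $x_l=x+l+1/\delta$ for all $l\ge0$. The exceptional probabilities again add up to at most $Ce^{-x}$. Both right-hand sides are at most
$$
C\delta r_l^2+C_\delta\big(\tau(x)+l^4\big)\le C'\delta r_l^2+C'_\delta\tau(x).
$$
Given $u$, take the least $l$ with $d_w(u)\le r_l$, so that $r_l\le1+2d_w(u)$. Do the same for $d$. Choosing $\delta$ small in terms of $\varepsilon$ proves \eqref{c2}.
\end{proof}

\end{document}
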